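# Sharp Lipschitz Bounds for Deep Random ReLU Networks with Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lipschitz constant of a randomly initialized network measures its worst-case sensitivity to input perturbations. For wide ReLU networks without biases, its order is known. With biases, the best upper and lower bounds differ by a factor polynomial in the depth, and the upper bound requires a symmetric bias density. We close this gap. Consider a He-initialized network with $L$ hidden layers and input dimension $d\ge3$, with biases drawn from any sub-exponential law that gives mass to the positive half-line. Its Euclidean Lipschitz constant is of order $\sqrt{d\log L}$ if the mean bias is zero or negative, and of order $\sqrt{dL\log L}$ if the mean bias is positive. We obtain matching bounds for every $\ell^p$ norm. They hold once the width is of order $dL\log L$, whereas the earlier sharp result without biases required width $dL^6\log L$. The main tool is a sign-flip bound that is uniform over all inputs and counts the flips of all layers together.

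## 1 Introduction

Lipschitz constants enter the analysis of adversarial robustness (Szegedy et al., 2014), generalization (Bartlett et al., 2017) and inverse problems with generative priors (Bora et al., 2017). Random networks are the starting point of training, so a basic question is how their Lipschitz constant depends on the input dimension $d$, the depth $L$ and the width $N$. The difficulty is that this constant is a maximum over all linear regions, and the regions depend on the same weights as the gradients.

For ReLU networks with the initialization of He et al. (2015), Geuchen et al. (2023) obtain matching bounds for one hidden layer. For deep networks their bounds differ by a factor exponential in $L$. Without biases, Buchanan et al. (2021) prove an upper bound of order $\sqrt{d\log N}$ when $N\gtrsim d^4L$, up to logarithms. The strongest published results are those of Dirksen et al. (2026), who show that the zero-bias Lipschitz constant is of order $\sqrt{d\log(eL)}$ when $N\gtrsim dL^6\log(eL)$.

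Networks with biases are less well understood. For a symmetric sub-exponential bias law with bounded density, Dirksen et al. (2026) prove, for wide networks,
$$
\sqrt{d\log(eL)}\ \lesssim\ \mathrm{Lip}_2(\Phi)\ \lesssim\ \sqrt d\,\big(\sqrt L+\sqrt{\log N}\big). \tag{1}
$$
This leaves open whether biases make the dependence on depth polynomial, and whether they introduce a dependence on the width. The upper bound also excludes non-symmetric laws, such as the small positive constant recommended by Goodfellow et al. (2016).

We answer both questions and treat non-symmetric laws as well. Our results are the following.

- For arbitrary independent symmetric biases, a short counting argument gives the upper bound $\sqrt{d\log(eNL/d)}$. No density or moment is needed.
- For identically distributed biases, we determine the order of every $\ell^p$-Lipschitz constant. The lower bound in (1) is the true order whenever the mean bias is at most zero. A positive mean multiplies it by $\sqrt L$.
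- All bounds hold for $N\gtrsim dL\log(eL)$. At this width we also bound the number of activation patterns and the metric entropy of the set of Jacobians.

Several ingredients come from earlier work. Conditioning on the hidden layers and applying the inequalities of Dudley and Sudakov follows Geuchen et al. (2023) and Dirksen et al. (2026). Bounding sign flips by the number of small pre-activations, uniformly in the input, is used for two-layer networks by Zhu and Xu (2021), and by Strasman et al. (2026) for inputs augmented with an extra coordinate. Union bounds over sparse changes of the activation masks appear in Allen-Zhu et al. (2019), Buchanan et al. (2021) and Bartlett et al. (2021). The last of these allows order $d$ flips in each layer. We show that order $d$ flips in the whole network suffice, which is what permits a width nearly linear in the depth.

## 2 Notation and Background

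### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $a_+=\max(a,0)$ and $[N]=\{1,\dots,N\}$. The least number of balls of radius $\delta$ needed to cover a set $T$ is $\mathcal C(T,\delta)$. For $p\in[1,\infty]$, let
$$
r_p:=\max_{v\in\mathbb R^d\setminus\{0\}}\frac{\|v\|}{\|v\|_p}=d^{(1/2-1/p)_+},\qquad \mathrm{Lip}_p(f):=\sup_{x\ne y}\frac{\|f(x)-f(y)\|}{\|x-y\|_p}.
$$

### 2.2 Deep Random ReLU Networks

**Model.** The matrices $W_1\in\mathbb R^{N\times d}$ and $W_2,\dots,W_L\in\mathbb R^{N\times N}$ have independent $\mathcal N(0,2/N)$ entries. The output weights $w\sim\mathcal N(0,I_N)$ are independent of them, and the biases $b_1,\dots,b_L\in\mathbb R^N$ are independent of all weights. Starting from $h_0(x)=x$, set
$$
z_\ell(x)=W_\ell h_{\ell-1}(x)+b_\ell,\qquad h_\ell(x)=z_\ell(x)_+,\qquad \Phi(x)=\langle w,h_L(x)\rangle .
$$
This is the model of Dirksen et al. (2026), without the output bias, which plays no role. Our width condition is
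$$
N\ge C_0\,dL\log(eL). \tag{W}
$$

**Masks and Jacobians.** Define
$$
D_\ell(x)=\mathrm{diag}\big(\mathbf 1\{z_\ell(x)>0\}\big),\qquad J(x)=D_L(x)W_L\cdots D_1(x)W_1,\qquad \mathcal J=\{J(x):x\in\mathbb R^d\}.
$$
The tuple $(D_1(x),\dots,D_L(x))$ is the activation pattern of $x$. Along a segment with direction $v$, the derivative of $h_L$ equals $J(x)v$ almost everywhere. Hence
$$
\mathrm{Lip}_p(\Phi)\le r_p\,\mathrm{Lip}_2(\Phi)\le r_p\sup_{u\in T}\langle w,u\rangle,\qquad T:=\{Jv:J\in\mathcal J,\ \|v\|\le1\}. \tag{2}
$$

**Removing the biases.** Let $\Phi^0$ be the network with the same weights and zero biases. Since $\Phi(Rx)/R\to\Phi^0(x)$ as $R\to\infty$,
$$
\mathrm{Lip}_p(\Phi)\ge\mathrm{Lip}_p(\Phi^0), \tag{3}
$$
as observed by Dirksen et al. (2026).

## 3 An Upper Bound for General Symmetric Biases

We first allow every neuron to have its own bias distribution.

**Theorem 3.1.** *There are universal constants $C_0,C$ with the following property. Suppose that the biases $b_{\ell,i}$ are independent and symmetric, and that (W) holds. Then, with probability at least $1-(eNL/d)^{-d}$, for all $p\in[1,\infty]$,*
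$$
\mathrm{Lip}_p(\Phi)\le C\,r_p\sqrt{d\log(eNL/d)} .
$$

This removes the term $\sqrt L$ from (1), together with the density and tail assumptions. By (3) and Theorem 4.1 below, the bound is sharp when $d\ge3$ and $N/d$ is at most polynomial in $L$. The proof, in Appendix A, uses the sign-averaging argument of Wendel (1962) to replace the true masks by independent fair coins. For a single input, such a replacement is due to Hanin and Nica (2020).

The bound still grows with the width, and its proof depends on exact symmetry. The next section removes both restrictions.

## 4 Identically Distributed Biases: A Sign-Flip Approach

### 4.1 Setting

**Assumption 1.** The biases $b_{\ell,i}$ are independent with a common sub-exponential law $\nu$. Either $\nu((0,\infty))>0$ or $\nu=\delta_0$.

This covers every symmetric sub-exponential law, every non-degenerate Gaussian law, and constant positive biases. Let $\mu$ be the mean of $\nu$, and set
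$$
\Gamma:=\begin{cases}L&\text{if }\mu>0,\\ 1&\text{if }\mu\le0.\end{cases}
$$

**Signal propagation.** Let $s_\ell(x):=\sqrt{2/N}\,\|h_\ell(x)\|$. For independent $b\sim\nu$ and $Z\sim\mathcal N(0,1)$, define $m:=\sqrt{2/\pi}\,\mathbb E b$ and
$$
G(s):=\big(2\,\mathbb E(sZ+b)_+^2\big)^{1/2},\qquad \alpha(s):=2\,\mathbb P(sZ+b>0),\qquad \beta(s):=2\,\mathbb E\big[Z^2\mathbf 1\{sZ+b>0\}\big]. \tag{4}
$$
These are mean-field maps in the sense of Poole et al. (2016). At infinite width, one layer sends $s$ to $G(s)$. It multiplies the squared norm of a tangent vector by $\alpha(s)$ if the vector is orthogonal to the current features, and by $\beta(s)$ if it is parallel to them.

The following heuristic explains $\Gamma$. For large $s$, we have $G(s)\approx s+m$ and $\alpha(s)\approx1+m/s$. If $m>0$, then $s_\ell\approx m\ell$, and the gains multiply to $\prod_\ell(1+1/\ell)\approx L$, whatever the value of $m$.

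### 4.2 Main Result

**Theorem 4.1.** *Under Assumption 1, there are constants $C_0,c,C>0$, depending only on $\nu$, with the following property. Let $d\ge3$, $L\ge1$ and $p\in[1,\infty]$, and suppose that (W) holds. Then, with probability at least $1-0.01\,(eL)^{-cd}-1/N$,*
$$
c\,r_p\sqrt{d\,\Gamma\log(eL)}\ \le\ \mathrm{Lip}_p(\Phi)\ \le\ C\,r_p\sqrt{d\,\Gamma\log(eL)} .
$$
*The upper bound also holds for $d\in\{1,2\}$.*

For the laws covered by (1), neither $\sqrt L$ nor $\sqrt{\log N}$ is therefore present. For a positive mean and polynomial width, the true order $\sqrt{dL\log L}$ exceeds even the upper bound in (1).

Multiplying all biases by $\lambda>0$ replaces $\Phi(x)$ by $\lambda\Phi(x/\lambda)$, so the constants do not depend on the scale of $\nu$. In particular, they are universal for centered Gaussian biases of any variance and for constant positive biases of any size.

The upper bound follows from a description of the set of Jacobians.

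**Theorem 4.2.** *Under Assumption 1 and (W), with $C_0$ and $C$ depending only on $\nu$, the following hold with probability at least $1-10^{-3}(eL)^{-d}-1/N$.*

1. *Every $J\in\mathcal J$ satisfies $\|J\|\le C\sqrt\Gamma$.*
2. *The network has at most $(eNL/d)^{Cd}$ activation patterns on $\mathbb R^d$.*
3. *In operator norm, $\mathcal C(\mathcal J,\delta)\le(eL/\delta)^{Cd}$ for all $\delta\in(0,1]$.*

The deterministic layer-by-layer count of patterns has an exponent of order $dL$. Hanin and Rolnick (2019) obtain the exponent $d$ for the expected number of patterns per unit volume, assuming bounded bias densities. Item 2 concerns the whole space and allows atoms. Item 3 does not involve $N$, which is why the width is absent from Theorem 4.1.

**Sketch of proof.** We multiply the biases by an extra input coordinate, which makes the network homogeneous and the input set bounded. At a fixed input, martingale estimates control the Jacobian with failure probability $e^{-cN/L}$, even after a prescribed set of neurons has been flipped. This survives a union bound over a net of inputs and over all sets of $k$ neurons.

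An induction on the layers then shows that every input is within $k$ flips of a net point. Indeed, few flips imply a bounded Jacobian, which implies small changes of the pre-activations, which imply few flips. Taking $k\asymp d$ counts the patterns, and larger values of $k$ give the entropy bound.

For the lower bound, we show that the first $L^{1/8}$ layers separate the Jacobians of $(eL)^{cd}$ inputs, and that the remaining layers preserve this separation. Full proofs are in Appendices B to D.

### 4.3 Vector-Valued Outputs

Let $A\in\mathbb R^{d'\times N}$ be an independent standard Gaussian matrix, and let $F=Ah_L$.

**Corollary 4.3.** *Under the assumptions of Theorem 4.1, and with the same probability,*
$$
\mathrm{Lip}_p(F)\asymp r_p\sqrt\Gamma\,\Big(\sqrt{d\log(eL)}+\sqrt{d'}\Big),
$$
*with constants depending only on $\nu$.*

## 5 Discussion

Within Assumption 1, the bias law affects the order of the Lipschitz constant only through whether its mean is positive. When it is, the large gradients already occur at inputs with $s_0(x)=1$, that is, when the first-layer weights produce pre-activations of unit variance.

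Some cases remain open. Our upper bound does not cover laws supported on $(-\infty,0]$ other than $\delta_0$, because the features can then vanish. Our lower bound needs $d\ge3$. Some such restriction is necessary, since a zero-bias network on $\mathbb R$ has only two linear pieces. Finally, the constants are not uniform as $\mu$ tends to zero at fixed variance, and we do not describe the crossover between the two regimes.

## A Preliminaries and Proof for Symmetric Biases

### A.1 Tools

Put $y=N/(dL)$. Under (W), $\log(eNL/d)\le\log y+2\log(eL)\le y(2+\log C_0)/C_0$. Therefore
$$
N/L\ \ge\ C_1\,d\log(eNL/d)\ \ge\ C_1\log(eNL), \tag{5}
$$
where $C_1$ can be made arbitrarily large by increasing $C_0$.

We use Gaussian concentration, the inequalities of Hoeffding and Bernstein, the Sauer–Shelah lemma, and the following facts (Vershynin, 2018, Chapters 4, 7 and 8).

- The unit sphere of $\mathbb R^d$ has a $1/2$-net $\mathcal V$ with at most $5^d$ points. The norm of a linear map is at most twice its maximum over $\mathcal V$.
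- (VC covering.) Let $1\le k\le N$. A family of subsets of $[N]$ with VC dimension at most $V$ has a subfamily of size at most $(2N/k)^{CV}$ that approximates every member within Hamming distance $k$.
- (Dudley.) $\mathbb E\sup_{u\in T}\langle w,u\rangle\le C\int_0^\infty\sqrt{\log\mathcal C(T,\delta)}\,\mathrm d\delta$.
- (Sudakov.) If $u_1,\dots,u_K$ are pairwise at distance at least $\delta$, then $\mathbb E\max_a\langle w,u_a\rangle\ge c\delta\sqrt{\log K}$.
- (Chevet.) $\mathbb E\sup_{u\in T}\|Au\|\le\mathbb E\sup_{u\in T}\langle w,u\rangle+\sqrt{d'}\sup_{u\in T}\|u\|$.

**Lemma A.1.** *Let $\zeta_1,\dots,\zeta_L$ be adapted to a filtration $(\mathcal F_\ell)$, with*
$$
\mathbb E[e^{\lambda\zeta_\ell}\mid\mathcal F_{\ell-1}]\le\exp\big(B(\lambda^2+|\lambda|)/N\big)\qquad\text{for }|\lambda|\le N/B .
$$
*Let $0<\varepsilon\le1/2$ and $N\ge4BL/\varepsilon$. With probability at least $1-2L^2e^{-\varepsilon^2N/(64BL)}$, for all $0\le k<\ell\le L$,*
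$$
\max\Big\{\Big|\sum_{j=k+1}^\ell\zeta_j\Big|,\ \Big|\sum_{j=k+1}^\ell\log(1+\zeta_j)\Big|\Big\}\le\varepsilon\sqrt{\frac{\ell-k}{L}} .
$$

*Proof.* Let $n=\ell-k$ and $t=\frac\varepsilon2\sqrt{n/L}$, so that $Bn/N\le t/2$. Chernoff's bound with $\lambda=\pm tN/(4Bn)$ gives $\mathbb P(|\sum\zeta_j|>t)\le2e^{-\varepsilon^2N/(64BL)}$. Take a union bound over $(k,\ell)$. The case $n=1$ gives $|\zeta_j|\le\varepsilon/(2\sqrt L)$. Hence $\sum|\log(1+\zeta_j)-\zeta_j|\le\sum\zeta_j^2\le t$. ∎

The hypothesis holds with a universal $B$ when $\zeta_\ell$ is a centered average of $N$ conditionally independent variables, each bounded in absolute value by twice the square of a standard Gaussian.

### A.2 Proof of Theorem 3.1

For a deterministic tuple of masks $D=(D_1,\dots,D_L)$, define the affine functions $z_1^D(x)=W_1x+b_1$ and $z^D_\ell=W_\ell D_{\ell-1}z_{\ell-1}^D+b_\ell$. Let $J_D=D_LW_L\cdots D_1W_1$. Call $D$ *realized* if, for some $x$, every $z^D_{\ell,i}(x)$ is positive where the mask is $1$ and negative where it is $0$.

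An independent Gaussian row annihilates a nonzero matrix with probability zero. So, almost surely, whenever $J_D\ne0$, all the functions $z^D_{\ell,i}$ are non-constant and vanish only on null sets. It follows that, for almost every $x$, the gradient $\nabla\Phi(x)$ is either zero or equal to $J_D^\top w$ for a realized $D$.

Let $\Sigma_1,\dots,\Sigma_L$ be diagonal sign matrices, and let $\Sigma_0=I$. The transformation
$$
W_\ell\mapsto\Sigma_\ell W_\ell\Sigma_{\ell-1},\qquad b_\ell\mapsto\Sigma_\ell b_\ell,\qquad w\mapsto\Sigma_Lw
$$
preserves the law of the parameters. It leaves $J_D^\top w$ unchanged and sends $z^D_\ell$ to $\Sigma_\ell z_\ell^D$. A family of $NL$ affine functions on $\mathbb R^d$ has at most $(eNL/d)^d$ strict sign vectors. Thus at most that many of the $2^{NL}$ transformations make $D$ realized. Averaging over the transformations and summing over $D$ gives
$$
\mathbb P(\mathrm{Lip}_2(\Phi)>t)\le(eNL/d)^d\ \mathbb P\big(\|J_{\mathbf D}^\top w\|>t\big),
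$$
where the entries of $\mathbf D$ are independent fair coins.

For a fixed unit vector $v$, $\|J_{\mathbf D}v\|^2$ is distributed as a product of $L$ independent copies of $\frac2N\sum_i\delta_ig_i^2$, with fair coins $\delta_i\in\{0,1\}$ and standard Gaussians $g_i$. By Lemma A.1, it exceeds $2$ with probability at most $2L^2e^{-cN/L}$. A union bound over $\mathcal V$ gives
$$
\mathbb P\big(\|J_{\mathbf D}^\top w\|>t\big)\le5^d\big(2L^2e^{-cN/L}+2e^{-t^2/16}\big).
$$
Take $t=C\sqrt{d\log(eNL/d)}$, and use (5) and (2). ∎

## B Propagation at a Fixed Input

**Conventions.** From now on Assumption 1 holds, and $c,C$ denote positive constants depending only on $\nu$. We choose a small $\varepsilon\in(0,1/2]$ depending on $\nu$, and then a large $C_0$. In this appendix and in Lemma D.1, $c$ and $C$ do not depend on $\varepsilon$.

An event is *typical* if its complement has probability at most $e^{-c_\varepsilon N/L}$, where $c_\varepsilon>0$ depends only on $\nu$ and $\varepsilon$. By (5), an intersection of $(eNL/d)^{Cd}$ typical events is typical, with a smaller $c_\varepsilon$.

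### B.1 Conditioning on the Biases

Let $\nu_\ell$ be the empirical law of the entries of $b_\ell$. Define $m_\ell,G_\ell,\alpha_\ell,\beta_\ell$ as in (4), with $\nu_\ell$ in place of $\nu$. Write $\mathcal W_3$ for the Wasserstein distance of order $3$.

**Lemma B.1.** *With probability at least $1-1/N$, for all $\ell\le L$,*
$$
|m_\ell-m|\le\varepsilon/\sqrt L,\qquad \mathcal W_3(\nu_\ell,\nu)\le\varepsilon . \tag{6}
$$

*Proof.* By Bernstein's inequality and (5), the first condition fails for some $\ell$ with probability at most $2Le^{-c\varepsilon^2N/L}\le1/(2N)$.

Convergence in $\mathcal W_3$ is equivalent to weak convergence together with convergence of the third absolute moment. The second condition therefore holds once finitely many empirical averages are close enough to their means, each of a function bounded by $1+|b|^3$. By Markov's inequality for sixth moments, it fails for some $\ell$ with probability at most $C_\varepsilon L/N^3\le1/(2N)$. ∎

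We fix biases satisfying (6), so that in particular $\|b_\ell\|\le C\sqrt N$. All further probabilities concern the weights, and $\mathcal F_\ell=\sigma(W_1,\dots,W_\ell)$.

If $\nu=\delta_0$, then $G_\ell(s)=s$ and $\alpha_\ell(s)=\beta_\ell(s)=1$ for $s>0$, and we only consider inputs $x\ne0$. Martingale increments defined by ratios are set to zero when the denominator vanishes.

**Lemma B.2.** *Let $\nu\ne\delta_0$. For all $s>0$:*

1. *$G_\ell(s)^2=s^2+2m_\ell s+R_\ell(s)$ with $c\le R_\ell(s)\le C$. Also $G_\ell(s)\ge c(1+s)$ and $\alpha_\ell(s)\ge c$.*
2. *$s+m_\ell\le G_\ell(s)\le s+m_\ell+C/s$, and likewise for $G$ and $m$.*
3. *$|\alpha_\ell(s)-1-m_\ell/s|+|\beta_\ell(s)-1|\le C/s^3$.*
4. *$|G_\ell(s)-G(s)|\le2\varepsilon$ and $|\alpha_\ell(s)-\alpha(s)|\le\varepsilon/s$.*
5. *$G'(s)=s\alpha(s)/G(s)\in[0,1)$.*

*Item 1 and the lower bound in item 2 also hold at $s=0$.*

*Proof.* The quantity $(sZ+b)_+^2-(sZ)_+^2-2(sZ)_+b$ lies in $[0,b^2]$. It equals $b^2$ on the event $\{Z\ge0,\ b>0\}$. By (6), both $\nu_\ell((0,\infty))$ and $\int b_+^2\,\mathrm d\nu_\ell$ are at least $c$. Restricting expectations to this event gives the lower bounds in item 1.

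The upper bound in item 2 follows from item 1. For the lower bound, Cauchy–Schwarz gives $G_\ell(s)\ge2\mathbb E[Z_+(sZ+b)_+]\ge s+m_\ell$.

Item 3 follows by expanding the Gaussian integrals in $b/s$, since the third absolute moment of $\nu_\ell$ is bounded. Item 4 follows from an optimal coupling of $\nu_\ell$ and $\nu$.

For item 5, Gaussian integration by parts gives $G(s)G'(s)=2\mathbb E[Z(sZ+b)_+]=s\alpha(s)$. Since $\mathbb P(Z<0,\ sZ+b>0)>0$, this is strictly less than $2\mathbb E[Z_+(sZ+b)_+]\le G(s)$. ∎

### B.2 Norms of the Features

**Lemma B.3.** *Fix $x$ and write $s_\ell=s_\ell(x)$. Typically, the following hold for $1\le\ell\le L$.*

1. *If $\nu=\delta_0$, then $s_\ell\asymp s_0$. Otherwise $s_\ell\ge c\max(1,s_0/L)$.*
2. *If $\mu=0$ and $\nu\ne\delta_0$, then $s_\ell\ge c\sqrt\ell$.*
3. *If $\mu>0$, then $s_\ell\ge m\ell\,e^{-C\sqrt{\ell/L}}$. If also $s_0=1$, then $s_\ell\le(m\ell+C\log(e\ell))\,e^{C\sqrt{\ell/L}}$.*
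4. *If $\mu<0$, there is $\tau\in[L]$ with $\sum_{1\le j<\tau}s_j^{-3}\le C$ such that $c\le s_j\le C$ and $\alpha_{j+1}(s_j)\le1-c$ for $\tau\le j<L$.*

*Proof.* Given $\mathcal F_{\ell-1}$, we have $z_\ell(x)=s_{\ell-1}g+b_\ell$ with $g$ standard Gaussian. Write
$$
s_\ell=(1+\zeta_\ell)\,G_\ell(s_{\ell-1}).
$$
Then $1+\zeta_\ell$ is a nonnegative $C/\sqrt N$-Lipschitz function of $g$ with second moment $1$. Its variance is at most $C/N$, so its mean lies in $[1-C/N,1]$. By Gaussian concentration, Lemma A.1 applies. Typically,
$$
e^{-\varepsilon\sqrt{(\ell-k)/L}}\le\prod_{j=k+1}^{\ell}(1+\zeta_j)\le e^{\varepsilon\sqrt{(\ell-k)/L}}\qquad\text{for all }k<\ell. \tag{7}
$$
The rest of the argument is deterministic.

*Item 1.* The case $\nu=\delta_0$ is immediate from (7). Otherwise $G_\ell(s)\ge\max(c,s-C)$, so $s_\ell\ge c$ and $s_\ell\ge s_0/2-CL$. These two bounds give the claim.

*Item 2.* By (6) and Lemma B.2, $G_\ell(s)^2\ge s^2-2\varepsilon s/\sqrt L+c\ge(1-\varepsilon/L)s^2+c/2$. Iterate using (7).

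*Item 3.* Iterating $G_\ell(s)\ge s+m_\ell$ with (6) and (7) gives the lower bound. When $s_0=1$, it implies $s_{\ell-1}\ge c\ell$ for all $\ell\ge1$. Iterating $G_\ell(s_{\ell-1})\le s_{\ell-1}+m_\ell+C/\ell$ gives the upper bound.

*Item 4.* By Lemma B.2, there is a constant $\bar s$ such that $G(s)$ and all $G_\ell(s)$ are at most $s-c$ for $s\ge\bar s$. Let $\tau_0$ be the first $\ell\ge1$ with $s_\ell\le\bar s$, or $L$ if there is none. For $1\le j<\tau_0$, iteration gives $0\le s_{\tau_0}\le2s_j-c(\tau_0-j)$. Hence $\sum_{1\le j<\tau_0}s_j^{-3}\le C$.

Since $G(0)>0$, the map $G$ has a fixed point $s^*\in(0,\bar s)$. Its derivative is continuous on $[0,2\bar s]$, so it is at most some $\gamma<1$ there. For $\ell>\tau_0$, induction gives $s_\ell\le2\bar s$ and
$$
|s_\ell-s^*|\le\gamma|s_{\ell-1}-s^*|+C\varepsilon .
$$
Moreover $\alpha(s^*)=G'(s^*)\le\gamma$, and $\alpha$ is continuous at $s^*$. By Lemma B.2(4), the claim holds with $\tau=\min(\tau_0+C,L)$. ∎

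### B.3 Tangent Vectors with Flipped Masks

For $S\subset\{2,\dots,L\}\times[N]$, let $S_\ell=\{i:(\ell,i)\in S\}$. Let $D_\ell^S(x)$ be $D_\ell(x)$ with the diagonal entries in $S_\ell$ flipped.

**Lemma B.4.** *Fix $x$, a set $S$ with $|S|\le\varepsilon N$, an index $j\in[L]$, and an $\mathcal F_j$-measurable vector $u_j$. Put $u_\ell=D^S_\ell(x)W_\ell u_{\ell-1}$ for $\ell>j$. Typically,*
$$
\|u_\ell\|\le\|W_\ell u_{\ell-1}\|\le C\sqrt\Gamma\,\|u_j\|\qquad\text{for all }j<\ell\le L .
$$

*Proof.* Typically $\|W_\ell u_{\ell-1}\|\le2\|u_{\ell-1}\|$ for all $\ell$, so it suffices to bound $\|u_\ell\|$. Let $\omega$ be the cosine of the angle between $u_{\ell-1}$ and $h_{\ell-1}(x)$. Given $\mathcal F_{\ell-1}$,
$$
z_\ell(x)=s_{\ell-1}g+b_\ell,\qquad W_\ell u_{\ell-1}=\sqrt{2/N}\,\|u_{\ell-1}\|\,\tilde g,\qquad \tilde g=\omega g+\sqrt{1-\omega^2}\,g',
$$
with $g,g'$ independent and standard Gaussian. Thus $\|u_\ell\|^2=(\gamma_\ell+\zeta_\ell)\|u_{\ell-1}\|^2$, where $\zeta_\ell$ is centered and satisfies the hypothesis of Lemma A.1, and
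$$
\gamma_\ell\le(1-\omega^2)\,\alpha_\ell(s_{\ell-1})+\omega^2\beta_\ell(s_{\ell-1})+2|S_\ell|/N. \tag{8}
$$
We use $y\le e^{y-1}$ and Lemma A.1. This settles the case $\nu=\delta_0$. In the other cases, Lemma B.2(3) shows that typically
$$
\|u_\ell\|^2\le C\|u_j\|^2\exp\Big(\sum_{i=j}^{\ell-1}\Big[\frac{(m_{i+1})_+}{s_i}+\frac C{s_i^3}\Big]\Big).
$$
We bound the sum by Lemma B.3.

- If $\mu=0$, its terms are at most $C/\sqrt{iL}+Ci^{-3/2}$, so the sum is bounded.
- If $\mu>0$, its terms are at most $1/i+C/\sqrt{iL}+Ci^{-3}$, so the sum is at most $\log L+C$.
- If $\mu<0$, then $(m_{i+1})_+=0$, so the sum is bounded for $\ell\le\tau$.

It remains to treat $\mu<0$ and $\ell>\max(\tau,j)$. Let $\rho_\ell=\sqrt{2/N}\langle u_\ell,h_\ell(x)\rangle$. Then $\rho_{\ell-1}=\omega s_{\ell-1}\|u_{\ell-1}\|$ and
$$
\rho_\ell=\|u_{\ell-1}\|\,\frac2N\sum_{i\notin S_\ell}\tilde g_i\,(s_{\ell-1}g_i+b_{\ell,i})_+ .
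$$
By Gaussian integration by parts, the conditional mean of $\rho_\ell$ is at most $\alpha_\ell(s_{\ell-1})|\rho_{\ell-1}|$ in absolute value.

To control the fluctuation, write the last factor as $(b_{\ell,i})_+$ plus a term bounded by $s_{\ell-1}|g_i|$. The first part contributes a Gaussian of variance at most $C\|u_{\ell-1}\|^2/N$. When $s_{\ell-1}\le C$, the second is controlled by Bernstein's inequality. Together with (8), this shows that typically, for $\ell>\max(\tau,j)$,
$$
|\rho_\ell|\le(1-c)|\rho_{\ell-1}|+\varepsilon\|u_{\ell-1}\|,\qquad \|u_\ell\|^2\le(1-c+3\varepsilon)\|u_{\ell-1}\|^2+C\rho_{\ell-1}^2 .
$$
The first inequality gives $\rho_\ell^2\le(1-c)\rho_{\ell-1}^2+\varepsilon^2\|u_{\ell-1}\|^2/c$. So, for small $\varepsilon$, the quantity $\|u_\ell\|^2+(C/c)\rho_\ell^2$ is non-increasing. At the first index it is at most a constant times $\|u_\ell\|^2$, because $s_\ell\le C$ there. ∎

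## C Proof of the Upper Bounds

### C.1 Uniform Sign-Flip Bound

**Lemma C.1.** *There is $c_1>0$, depending only on $\nu$, with the following property. Let $k$ be an integer with $60d\le k\le N$, let $\Lambda=eNL/k$, and suppose that $k\log\Lambda\le c_1N/L$. With probability at least $1-2\Lambda^{-k/4}$, the network has at most $\Lambda^{3k}$ activation patterns, and*
$$
\max_{J\in\mathcal J}\|J\|\le C\sqrt\Gamma,\qquad \mathcal C\big(\mathcal J,\,CL^3\Lambda^{-1/4}\big)\le\Lambda^{Cd}.
$$

*Proof.* The hypotheses give $k\le c_1N$ and $\Lambda\ge L^2/c_1$. By taking $c_1$ small, we may assume that $k\le\varepsilon N$ and that $\Lambda$ exceeds any fixed multiple of $L^2$.

*Step 1: a net of inputs.* For $\xi=(x,t)$ with $t>0$, set $z_\ell(\xi)=t\,z_\ell(x/t)$. These are the pre-activations of the network with input $x$ and biases $tb_\ell$. The masks at $\xi$ are those at $x/t$.

Equip $\mathbb R^{d+1}$ with the norm $|\xi|=\sqrt{2/N}\|x\|+|t|$. Every pattern occurs on the set $\{|\xi|=1,\ t>0\}$. Let $\mathcal X$ be a maximal $\eta$-separated subset of this set, with $\eta=\Lambda^{-6}$. Then $|\mathcal X|\le(3/\eta)^{d+1}\le\Lambda^{14d}$.

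If $\nu=\delta_0$, we use the subset $t=1/2$ instead. By homogeneity it carries every pattern except that of the origin, where $J=0$. This extra pattern does not affect the bounds.

In all cases, Lemma B.3(1) shows that each $\xi\in\mathcal X$ typically satisfies
$$
\sqrt{2/N}\,\|z_\ell(\xi)_+\|\ge c/L\qquad\text{for }1\le\ell\le L. \tag{9}
$$

Let $\mathcal D=\{D_1(x):x\in\mathbb R^d\}$. This family has VC dimension at most $d+1\le k$, so $|\mathcal D|\le\Lambda^k$. We list it in lexicographic order, so that its elements are $\mathcal F_1$-measurable.

*Step 2: a union bound.* For $\xi\in\mathcal X$ and $|S|\le k$, let
$$
M^S_{j,\ell}=D^S_\ell(\xi)W_\ell\cdots D^S_{j+1}(\xi)W_{j+1},\qquad M^S_{j,j}=I,\qquad M_{j,\ell}=M^\emptyset_{j,\ell}.
$$
For all $D,D'\in\mathcal D$, $v\in\mathcal V$ and $j<\ell\le L$, we require
$$
\|W_\ell M^S_{j,\ell-1}u\|\le C\sqrt\Gamma\,\|u\| \tag{10}
$$
for the following $\mathcal F_j$-measurable vectors $u$:

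- for $j=1$, the vectors $DW_1v$, $(D-D')W_1v$ and $Db_1$;
- for $j\ge2$, the vectors $D_j^S(\xi)b_j$ and $(D^S_j(\xi)-D_j(\xi))W_jM_{1,j-1}DW_1v$.

We also require (9), the bound $\|W_1v\|\le2$, and, with $\sigma=C\sqrt{k\log\Lambda/N}$,
$$
\|(W_jM_{1,j-1}DW_1v)_{S_j}\|\le\sigma\|M_{1,j-1}DW_1v\|\quad(j\ge2),\qquad \|(W_1v)_I\|\le\sigma\quad(|I|\le k). \tag{11}
$$
There are at most $\Lambda^k$ choices of $S$ or of $I$, and so at most $C\Lambda^{4k}$ requirements in all. Each fails with probability at most $\Lambda^{-5k}$. For (11) this is a chi-square tail bound. The other events are typical, by Lemmas B.3 and B.4, and $e^{-c_\varepsilon N/L}\le\Lambda^{-5k}$ for small $c_1$. Hence all requirements hold except with probability $\Lambda^{-k/4}$.

*Step 3: few small pre-activations.* Fix $\xi\in\mathcal X$. Call a neuron $(\ell,i)$ with $\ell\ge2$ *small* if $|z_{\ell,i}(\xi)|\le\Lambda^{-4}$ and (9) holds at layer $\ell-1$. Given $\mathcal F_{\ell-1}$, these events are independent in $i$, and each has probability at most $CL\Lambda^{-4}\le\Lambda^{-3}$.

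With $k'=\lceil k/2\rceil$, the probability of at least $k'$ small neurons is at most $\binom{NL}{k'}\Lambda^{-3k'}\le\Lambda^{-k/2}$. Since $14d\le k/4$, except with probability $\Lambda^{-k/4}$ every $\xi\in\mathcal X$ has at most $k/2$ small neurons. We work on this event and on that of Step 2.

*Step 4: induction on the layers.* Fix $\xi=(x,t)\in\mathcal X$, and consider the convex set $U=\{\xi'=(x',t'):t'>0,\ |\xi'-\xi|\le\eta\}$. We claim that, for each $\ell$, the masks of every $\xi'\in U$ differ from those of $\xi$ in at most $k$ neurons of layers $2,\dots,\ell$ combined.

There is nothing to prove for $\ell=1$. Assume the claim for $\ell-1$, and let $2\le j\le\ell$. At almost every point of the segment from $\xi$ to $\xi'$, the derivative of $z_j$ along the segment is
$$
W_jM^S_{1,j-1}D\big(W_1(x'-x)+(t'-t)b_1\big)+(t'-t)\Big(\sum_{i=2}^{j-1}W_jM^S_{i,j-1}D_i^S(\xi)b_i+b_j\Big).
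$$
Here $D\in\mathcal D$ and $S$ depend on the point, and $|S|\le k$ by the induction hypothesis. By (10),
$$
\|z_j(\xi')-z_j(\xi)\|\le CL^{3/2}\eta\sqrt N\le\Lambda^{-5}\sqrt N .
$$
A neuron whose mask changes is either small or has a pre-activation that moves by more than $\Lambda^{-4}$. In layers $2,\dots,\ell$, the number of neurons of the second kind is at most $LN\Lambda^{-10}/\Lambda^{-8}\le k/2$. This proves the claim.

*Step 5: conclusion.* Every pattern is now determined by a triple $(\xi,S,D)$, so there are at most $\Lambda^{14d+2k}\le\Lambda^{3k}$ patterns. The corresponding Jacobian is $M^S_{1,L}DW_1$, and its norm is at most $C\sqrt\Gamma$ by (10).

The VC covering bound gives $\mathcal D'\subset\mathcal D$, with $|\mathcal D'|\le\Lambda^{Cd}$, such that every $D\in\mathcal D$ is within Hamming distance $k$ of some $D'\in\mathcal D'$. We have
$$
M^S_{1,L}DW_1-M_{1,L}D'W_1=M_{1,L}(D-D')W_1+\sum_{j=2}^LM^S_{j,L}\big(D^S_j(\xi)-D_j(\xi)\big)W_jM_{1,j-1}DW_1 .
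$$
By (10) and (11), this matrix has norm at most $CL\Gamma\sigma\le CL^3\Lambda^{-1/4}$. The matrices $M_{1,L}D'W_1$ are indexed by $\mathcal X\times\mathcal D'$, which proves the covering bound. ∎

### C.2 Proof of Theorem 4.2

Let $k_i=60d\,2^i$ and $\Lambda_i=eNL/k_i$. The main hypothesis of Lemma C.1 reads $eL^2\log\Lambda_i\le c_1\Lambda_i$. The lemma applies to $i=0$ by (5), and to every $i$ with $\Lambda_i\ge C_2L^4$, for a suitable constant $C_2$. Its conclusions hold for all these indices except with probability
$$
\sum_{i\ge0}2(eL)^{-15d\,2^i}\le10^{-3}(eL)^{-d}.
$$
The index $i=0$ gives items 1 and 2.

For item 3, let $\Lambda^*=C_3L^{12}\delta^{-4}$ with $C_3$ large. If $\Lambda_0\le\Lambda^*$, then $|\mathcal J|\le(\Lambda^*)^{180d}$. Otherwise choose $i$ with $\Lambda^*\le\Lambda_i<2\Lambda^*$. Then $CL^3\Lambda_i^{-1/4}\le\delta$, so $\mathcal C(\mathcal J,\delta)\le(2\Lambda^*)^{Cd}$. Both bounds are at most $(eL/\delta)^{C'd}$. Lemma B.1 accounts for the additional failure probability $1/N$. ∎

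### C.3 Upper Bounds in Theorem 4.1 and Corollary 4.3

Condition on hidden layers that satisfy Theorem 4.2. The set $T$ in (2) lies in a ball of radius $R=C\sqrt\Gamma\ge1$. Covering $\mathcal J$ and the unit ball of $\mathbb R^d$ separately gives
$$
\log\mathcal C(T,3\delta R)\le Cd\log(eL/\delta),\qquad 0<\delta\le1 .
$$
Dudley's inequality yields $\mathbb E\sup_{u\in T}\langle w,u\rangle\le C\sqrt{d\,\Gamma\log(eL)}$. The supremum is $R$-Lipschitz in $w$. It therefore exceeds a larger multiple of this quantity with probability at most $10^{-3}(eL)^{-d}$, and (2) concludes.

For the corollary, $\mathrm{Lip}_p(F)\le r_p\sup_{u\in T}\|Au\|$. Apply Chevet's inequality and the same concentration bound. ∎

## D Proof of the Lower Bounds

By (3), which also holds for $F$, we may assume that $\nu=\delta_0$ or $\mu>0$. Fix a unit vector $v$ with $\|v\|_p=1/r_p$, and set
$$
n=\lfloor L^{1/8}\rfloor,\qquad \theta=\frac1{2\sqrt n},\qquad \varepsilon'=\frac{\varepsilon}{\sqrt L}\le\frac\varepsilon{n^4}.
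$$

### D.1 Separation of Two Jacobians

**Lemma D.1.** *Let $x,y$ be orthogonal to $v$, with $s_0(x)=s_0(y)=1$. Suppose that the sine of their angle is at least $\theta$. Typically,*
$$
\|J(x)v\|\ge c\sqrt\Gamma\qquad\text{and}\qquad\|J(x)v-J(y)v\|\ge c\sqrt\Gamma .
$$

*Proof.* We impose each typical event below for both orderings of $x$ and $y$.

*Step 1: the product of the gains.* Let $\Gamma_\ell=\ell+1$ if $\mu>0$, and $\Gamma_\ell=1$ if $\nu=\delta_0$. Put $\bar\alpha_\ell=\alpha_\ell(s_{\ell-1}(x))$ and $P_\ell=\prod_{j\le\ell}\bar\alpha_j$. Typically,
$$
s_\ell(x)\asymp s_\ell(y)\asymp P_\ell\asymp\Gamma_\ell,\qquad c\le\bar\alpha_\ell\le2 . \tag{12}
$$
For $\nu=\delta_0$, this is Lemma B.3(1). For $\mu>0$, Lemmas B.2 and B.3(3) give the bounds on $s_\ell$ and $\bar\alpha_\ell$, together with
$$
\bar\alpha_{j+1}=1+\frac1j+O\Big(\frac1{\sqrt{jL}}+\frac{\log(ej)}{j^2}\Big).
$$
The errors have a bounded sum over $j\le L$, which gives the estimate of $P_\ell$.

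*Step 2: many sign flips in the first $n$ layers.* Let
$$
t_\ell^2=\min_\lambda\frac2N\|h_\ell(y)-\lambda h_\ell(x)\|^2,
$$
so that $t_0\ge\theta$. Given $\mathcal F_{\ell-1}$, the pre-activations at $x$ and $y$ of a uniformly chosen neuron of layer $\ell$ have the law of
$$
z=b+s_{\ell-1}(x)Z,\qquad z'=b+aZ+tZ' .
$$
Here $t=t_{\ell-1}$, $a^2+t^2=s_{\ell-1}(y)^2$, $b\sim\nu_\ell$, and $Z,Z'$ are independent standard Gaussians. Let $\varphi_\ell$ be the probability that exactly one of $z,z'$ is positive, and let $q=\mathbb P(z'>0\mid b,Z)$.

First, separated features cause flips. We use $\mathbb P(Z'>r)\ge ce^{-r^2}$ for $r\ge0$, then Jensen's inequality and $s_{\ell-1}(y)\ge c$. For $t>0$,
$$
\varphi_\ell\ge\mathbb E\min(q,1-q)\ge c\,\mathbb E\,e^{-(b+aZ)^2/t^2}=\frac{c\,t\ \mathbb E\,e^{-b^2/(t^2+2a^2)}}{\sqrt{t^2+2a^2}}\ge\frac{c\,t_{\ell-1}}{s_{\ell-1}(y)} . \tag{13}
$$

Second, the features stay separated while flips are rare. Gaussian integration by parts gives $\mathrm{Var}(z'_+\mid b,Z)\ge\mathbb E[Z'z'_+\mid b,Z]^2=t^2q^2$. Also $q^2\ge(2q-1)\mathbf 1\{z>0\}$. For every $\lambda$, therefore,
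$$
2\,\mathbb E(z'_+-\lambda z_+)^2\ge2t^2\,\mathbb Eq^2\ge t^2(\bar\alpha_\ell-4\varphi_\ell).
$$

We transfer this to the finite network for $\ell\le n$. Consider the norms of $h_\ell(x)$, $h_\ell(y)$ and $h_\ell(x)-h_\ell(y)$, multiplied by $\sqrt{2/N}$. When (12) holds at layer $\ell-1$, they are $Cn/\sqrt N$-Lipschitz functions of the standardized entries of $W_\ell$, with conditional $L^2$ norms at most $Cn$. Typically their squares are within $C\varepsilon'n^2$ of their conditional means. The minimizing $\lambda$ in the definition of $t_\ell$ satisfies $|\lambda|\le s_\ell(y)/s_\ell(x)\le C$. By polarization,
$$
t_\ell^2\ge(\bar\alpha_\ell-4\varphi_\ell)\,t_{\ell-1}^2-C\varepsilon/n^2,\qquad \ell\le n. \tag{14}
$$

Let $c_0>0$ be a constant with $8c_0\le\bar\alpha_\ell$ for all $\ell$, and suppose that $\sum_{\ell\le n}\varphi_\ell\le c_0$. Then $\prod_{j\le\ell}(\bar\alpha_j-4\varphi_j)$ lies in $[P_\ell/2,P_\ell]$. Dividing (14) by this product and summing gives
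$$
t_\ell^2\ge cP_\ell\,(\theta^2-C\varepsilon/n)\ge c\,\Gamma_\ell/n .
$$
By (13), $\varphi_{\ell+1}\ge c/\sqrt{n\Gamma_\ell}\ge c/n$ for all $\ell<n$. So in every case $\sum_{\ell\le n}\varphi_\ell\ge c$.

Let $I_\ell$ and $I'_\ell$ be the sets of active neurons at $x$ and $y$. By Hoeffding's inequality, typically
$$
|I_\ell\triangle I'_\ell|\ge N(\varphi_\ell-\varepsilon'),\qquad 2|I_\ell|/N\ge\bar\alpha_\ell-\varepsilon'.
$$
After exchanging $x$ and $y$ if necessary, we obtain
$$
\sum_{\ell\le n}f_\ell\ge c,\qquad f_\ell:=\frac2N\,|I_\ell\setminus I'_\ell| . \tag{15}
$$

*Step 3: separation of tangent vectors persists.* Let $u_0=u_0'=v$, $u_\ell=D_\ell(x)W_\ell u_{\ell-1}$ and $u'_\ell=D_\ell(y)W_\ell u'_{\ell-1}$. Define
$$
V_\ell=\mathrm{span}\big(h_\ell(x),h_\ell(y)\big),\quad V'_\ell=V_\ell+\mathbb Ru'_\ell,\quad H_\ell=\mathrm{dist}(u_\ell,V_\ell)^2,\quad E_\ell=\mathrm{dist}(u_\ell,V'_\ell)^2 .
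$$
Note that $H_0=1$.

Condition on $\mathcal F_{\ell-1}$ and on the restriction of $W_\ell$ to $V_{\ell-1}$. This fixes $I_\ell$, $I'_\ell$ and $V_\ell$. The vector $W_\ell u_{\ell-1}$ remains Gaussian, with covariance $(2H_{\ell-1}/N)I_N$. Let $I\subset I_\ell$ be determined by the two masks, and restrict $u_\ell$ and $V_\ell$ to the coordinates in $I$. A noncentral chi-square variable stochastically dominates the central one, so
$$
\mathrm{dist}(u_\ell|_I,V_\ell|_I)^2\quad\text{stochastically dominates}\quad\frac2N\,H_{\ell-1}\,\chi^2_{(|I|-3)_+}. \tag{16}
$$
Conditioning instead on the restriction of $W_\ell$ to $V'_{\ell-1}$ gives (16) with $(V',E)$ in place of $(V,H)$.

Take $I=I_\ell$. By quantile coupling, adding independent randomness to the filtration if needed, $H_\ell\ge Y_\ell H_{\ell-1}$, where $Y_\ell$ is conditionally distributed as $\frac2N\chi^2_{(|I_\ell|-3)_+}$. Given $\mathcal F_{\ell-1}$, the size $|I_\ell|$ is a sum of independent Bernoulli variables, with mean $N\bar\alpha_\ell/2$. Hence Lemma A.1 applies to $\zeta_\ell=Y_\ell/\bar\alpha_\ell-1$. The same argument applies to $E_\ell$. Typically, therefore,
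$$
H_\ell\ge P_\ell/2\quad(\ell\le L),\qquad \frac{E_L}{P_L}\ge\frac{E_n}{2P_n}. \tag{17}
$$
Since $\|u_L\|^2\ge H_L$ for both orderings of the inputs, the first assertion of the lemma follows.

*Step 4: sign flips create separation.* Split $I_\ell$ into $I_\ell\cap I'_\ell$ and $I_\ell\setminus I'_\ell$. Then $E_\ell$ is at least the sum of the two restricted squared distances from $u_\ell$ to $V'_\ell$. On $I_\ell\setminus I'_\ell$ the vector $u'_\ell$ vanishes, so $V'_\ell$ and $V_\ell$ have the same restriction there.

Apply the $(V',E)$ version of (16) to the first set and the $(V,H)$ version to the second. The lower tail of the chi-square distribution shows that typically
$$
E_\ell\ge(\bar\alpha_\ell-f_\ell-2\varepsilon')_+\,E_{\ell-1}+(f_\ell-\varepsilon')_+\,H_{\ell-1}.
$$
Let $\kappa_\ell=\min(E_\ell/P_\ell,1/4)$. Using $H_{\ell-1}\ge P_{\ell-1}/2$ and $c\le\bar\alpha_\ell\le2$, we get
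$$
E_\ell/P_\ell\ge\k_{\ell-1}+f_\ell/8-C\varepsilon'.
$$
By induction and (15),
$$
\kappa_n\ge\min\Big(\frac18\sum_{\ell\le n}f_\ell,\ \frac14\Big)-Cn\varepsilon'\ge c .
$$
Finally, (17) and (12) give $\|u_L-u'_L\|^2\ge E_L\ge cP_L\ge c\Gamma$. ∎

### D.2 Lower Bounds in Theorem 4.1 and Corollary 4.3

Take a uniform direction in $v^\perp$, which has dimension $d-1\ge2$. The squared sine of its angle with a fixed line has density proportional to $r^{(d-4)/2}(1-r)^{-1/2}$ on $(0,1)$. The second factor is increasing, so the sine is less than $\theta$ with probability at most $\theta^{d-2}$.

A greedy choice thus gives $K=\lceil\theta^{-(d-2)}\rceil$ inputs $x_1,\dots,x_K$, every pair of which satisfies the hypotheses of Lemma D.1. Note that $\log K\asymp d\log(eL)$.

By Lemmas D.1 and B.4 and a union bound, typically the vectors $J(x_a)v$ have norms of order $\sqrt\Gamma$ and are pairwise at distance at least $c\sqrt\Gamma$. On this event all $s_\ell(x_a)$ are positive, so almost surely no pre-activation vanishes at any $x_a$. Thus $\Phi$ is affine near each $x_a$, and
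$$
\mathrm{Lip}_p(\Phi)\ge r_pM,\qquad M:=\max_a|\langle w,J(x_a)v\rangle| .
$$

Condition on the hidden layers. Sudakov's inequality gives $\mathbb EM\ge c\sqrt{\Gamma\log K}$, and $M$ is $C\sqrt\Gamma$-Lipschitz in $w$. For $\delta\le c/2$, Gaussian concentration bounds $\mathbb P(M\le\delta\sqrt{\Gamma\log K})$ by $K^{-c'}$. The density of the single variable $\langle w,J(x_1)v\rangle$ bounds the same probability by $C\delta\sqrt{\log K}$. The geometric mean of these two bounds is at most $10^{-3}K^{-c'/3}$ for a small constant $\delta$. Adding up the failure probabilities proves Theorem 4.1.

For Corollary 4.3, the first coordinate of $F$ gives the lower bound $c\,r_p\sqrt{d\,\Gamma\log(eL)}$. This suffices when $d'\le C_4d\log(eL)$, for any fixed constant $C_4$. Otherwise,
$$
\mathrm{Lip}_p(F)\ge r_p\|AJ(x_1)v\|\ge c\,r_p\sqrt{d'\,\Gamma}
$$
except with probability $e^{-cd'}$, which is at most $10^{-3}(eL)^{-d}$ when $C_4$ is large. ∎
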